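# A SHORT PROOF OF LAGRANGE DUALITY FOR CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong duality theorem of Hager and Mitter for control problems with linear dynamics and continuous convex cost, state constraints and control constraints. If some continuous control is strictly feasible and the optimal value is finite, then the Lagrange dual attains that value. The multipliers for the dynamics and the state constraints have bounded variation, and the multiplier for the control constraints is integrable. One separation in a space of continuous functions gives all three multipliers as measures. The resulting inequality extends to Borel controls, after which a change of the control on a null set removes the singular part of the control multiplier. No regularity lemma, minimizing sequence or finitely additive measure is used.

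## 1. Introduction.

This paper concerns duality for the problem

$$\inf c(x,u)\quad\text{subject to}\quad \dot x=Ax+Bu,\quad x(0)=x_0,\quad K_c(u(t),t)\le0,\quad K_s(x(t),t)\le0,$$

with continuous convex cost integrand and constraint functions. Assuming a Slater condition and a finite optimal value, Hager and Mitter [1, Theorem 1] proved that there is no duality gap, and that the dual has a solution $(p,w,v)$ with $p$ and $v$ of bounded variation and $w$ integrable. Their separation argument gives only a bounded function $p$, and a measure in place of $w$. Three constructions then complete the proof:

- oscillating test trajectories, which bound the variation of $p$ [1, Lemma A.1];
- approximation of feasible controls by continuous feasible controls [1, Lemma A.2];
- a covering and interpolation argument along a minimizing sequence, which shows that the measure is absolutely continuous [1, Lemma A.3].

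The proof below obtains the same theorem without these constructions, by means of two changes. First, the dynamics are written in integral form, so that $p$ arises as the distribution function of a measure. Second, the multiplier inequality is extended from continuous to Borel controls *while the control multiplier is still an arbitrary measure*. A Borel control can be set equal to the Slater control on the null set carrying the singular part of that measure. This changes no Lebesgue integral and makes the singular term nonpositive, so the term can be dropped.

The individual devices have earlier sources. Placing the control constraint in a space of continuous functions, using Lusin's theorem, and substituting the Slater control where a singular measure is concentrated all occur in [1]. There the extension to measurable controls comes last, so the substitution must preserve continuity and can only be approximate. The integral form of the dynamics is classical (see Girsanov [2]). Dual arcs of bounded variation in convex control go back to Rockafellar [3]; see also Pennanen and Perkkiö [4]. That theory rests on conjugacy formulas for integral functionals [5], which are not needed here.

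Another known approach to pointwise constraints takes multipliers in $(\mathcal L^\infty)^*$ and splits them by the Yosida–Hewitt theorem, as in Bewley [6] and Rockafellar and Wets [7]. Bewley removes the singular part by modifications on a shrinking sequence of sets. Our last step is an analogue for ordinary measures, in which one null set suffices. The contribution of this paper is the arrangement of these ideas that makes the three constructions unnecessary. Numerical developments of the duality theory appear in [8] and [9]; no detailed comparison with the arguments in those two papers has been made.

Section 2 contains the entire proof. Section 3 shows that the two facts about controls which [1] establishes on the way to the theorem now follow from the proof. The extension to unbounded controls and the minimum principles in [1, §§3–4] are not treated.

**Notation.** Functions and measures are defined on $[0,1]$. The spaces are those of [1]:

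- $\mathcal C$, $\mathcal A$: continuous and absolutely continuous functions;
- $\mathcal{BV}$: functions of bounded variation, left continuous on $(0,1)$;
- $\mathcal{NBV}$: members of $\mathcal{BV}$ that vanish at $1$;
- $\mathcal L^1$, $\mathcal L^\infty$: integrable and essentially bounded measurable functions.

The range is indicated as in $\mathcal C(R^n)$. Put $|y|=\sum_k|y_k|$, with the induced norm on matrices, and $\|f\|=\sup_t|f(t)|$. Inequalities between vectors are componentwise. A *measure* is a finite signed Borel measure or a vector of such measures. The pairings are

$$\int f\,d\mu=\sum_k\int_{[0,1]}f_k\,d\mu_k,\qquad \langle f,g\rangle=\sum_k\int_0^1f_kg_k\,dt,\qquad [v,f]=\sum_k\int_0^1f_k\,dv_k,$$

the last being a Riemann–Stieltjes integral. The function $t\mapsto K_c(u(t),t)$ is written $K_c(u)$, and likewise for $K_s$.

Besides dominated convergence, Fubini's theorem and the elementary theory of linear differential equations, four textbook facts are used. The last three are in [10, Chapters 2 and 6].

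- *Separation.* If $Z$ is a convex set with nonempty interior in a real normed space and $z_0\notin Z$, then some continuous linear functional $\Lambda$ satisfies $\Lambda z\ge\Lambda z_0$ on $Z$, with strict inequality on the interior of $Z$.
- *Riesz.* A continuous linear functional on $\mathcal C$ is integration against a measure, which is nonnegative if the functional is nonnegative on nonnegative functions.
- *Lusin.* For a scalar measure $\sigma\ge0$, every bounded Borel function is the $\sigma$-a.e. limit of a uniformly bounded sequence of continuous functions.
- *Lebesgue decomposition.* For a measure $\omega\ge0$, there are an integrable $w\ge0$ and a Borel set $N$ of Lebesgue measure zero such that $\int f\,d\omega=\langle w,f\rangle+\int_Nf\,d\omega$ for all bounded Borel $f$.

## 2. Duality theory.

The *primal problem* is

$$
\begin{aligned}
&\inf\ c(x,u)=\int_0^1h(x(t),u(t),t)\,dt\\
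&\text{subject to }\ \dot x=Ax+Bu\ \text{ a.e.},\quad x(0)=x_0,\quad x\in\mathcal A(R^n),\quad u\in\mathcal L^\infty(R^m),\\
&\phantom{\text{subject to }}\ K_c(u(t),t)\le0,\quad K_s(x(t),t)\le0\quad\text{for all }t\in[0,1],
\end{aligned}\tag{P}
$$

where $K_c$ has $m_c$ components and $K_s$ has $m_s$. Its *dual function* is

$$
\begin{aligned}
L(p,w,v)=\inf\ &\{c(x,u)+\langle p,\dot x-Ax-Bu\rangle+\langle w,K_c(u)\rangle+[v,K_s(x)]\}\\
&\text{over }x\in\mathcal A(R^n),\ x(0)=x_0,\ u\in\mathcal L^\infty(R^m),
\end{aligned}\tag{1}
$$

and the *dual problem* is

$$
\begin{aligned}
&\sup L(p,w,v)\\
&\text{subject to }\ p\in\mathcal{BV}(R^n),\quad 0\le w\in\mathcal L^1(R^{m_c}),\quad v\in\mathcal{NBV}(R^{m_s})\text{ nondecreasing}.
\end{aligned}\tag{D}
$$

The hypotheses are the same as in [1].

**(C)** The functions $h$, $K_c$, $K_s$ are jointly continuous, and convex for each fixed $t$. The entries of $A$ and $B$ are integrable.

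**(SL)** There are a number $a<0$ and a continuous control $\bar u$, with trajectory $\bar x$ starting at $x_0$, such that every component of $K_c(\bar u)$ and $K_s(\bar x)$ is less than $a$ throughout $[0,1]$.

Weak duality is immediate from the definition of $L$ and the signs of the multipliers.

**PROPOSITION 1.** *If $(x,u)$ is feasible in* (P) *and $(p,w,v)$ is feasible in* (D)*, then $\langle w,K_c(u)\rangle\le0$, $[v,K_s(x)]\le0$, and*

$$L(p,w,v)\le c(x,u)+\langle w,K_c(u)\rangle+[v,K_s(x)]\le c(x,u).\tag{2}$$

**THEOREM 1** (Hager and Mitter). *Assume* (C) *and* (SL)*, and let the value $\hat c$ of* (P) *be finite. Then* (D) *has an optimal solution, and its value is $\hat c$. Moreover, a feasible pair $(x,u)$ and a feasible triple $(p,w,v)$ are both optimal if and only if $(x,u)$ attains the infimum in* (1) *for $(p,w,v)$ and*

$$\langle w,K_c(u)\rangle=[v,K_s(x)]=0.$$

The second assertion follows from the first. Indeed, once the two values agree, joint optimality means $L(p,w,v)=c(x,u)$. This says that both inequalities in (2) are equalities, which is the stated condition. By Proposition 1, it remains only to find a feasible triple with $L(p,w,v)\ge\hat c$.

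For continuous $x$ and bounded Borel $u$, define the continuous function

$$F(x,u)(t)=x(t)-x_0-\int_0^t(Ax+Bu)\,ds.$$

Thus $F(x,u)=0$ exactly when $x$ is absolutely continuous, starts at $x_0$ and satisfies the dynamics.

**LEMMA 1.** *Under the hypotheses of Theorem 1, there are a measure $\mu$ and nonnegative measures $\nu,\omega$ such that*

$$c(x,u)+\int F(x,u)\,d\mu+\int K_s(x)\,d\nu+\int K_c(u)\,d\omega\ \ge\ \hat c\tag{3}$$

*for every continuous $x$ and every bounded Borel function $u$.*

*Proof.* Let $Z$ consist of the points $(r,y,f,g)\in R\times\mathcal C(R^n)\times\mathcal C(R^{m_s})\times\mathcal C(R^{m_c})$ such that

$$r>c(x,u),\qquad y=F(x,u),\qquad f\ge K_s(x),\qquad g\ge K_c(u)$$

for some continuous $x$ and $u$. This set is convex by (C). It omits $(\hat c,0,0,0)$, since no feasible pair costs less than $\hat c$.

(a) *An interior point.* For continuous $y$, the linear equation $\xi(t)=y(t)+\int_0^tA\xi\,ds$ has a continuous solution, and Gronwall's inequality gives $\|\xi\|\le\|y\|\exp\int_0^1|A|\,dt$. Then $F(\bar x+\xi,\bar u)=y$. If $\|y\|$ is small, uniform continuity of $h$ and $K_s$ on compact sets gives

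$$c(\bar x+\xi,\bar u)<c(\bar x,\bar u)+1,\qquad K_s(\bar x+\xi)\le a/2.$$

For such $y$, the pair $(\bar x+\xi,\bar u)$ shows that $(r,y,f,g)\in Z$ whenever $r>c(\bar x,\bar u)+1$ and $\|f\|,\|g\|<|a|/2$. Hence $(\bar r,0,0,0)$ is interior to $Z$, where $\bar r=c(\bar x,\bar u)+2>\hat c$.

(b) *Continuous controls.* Separation and the Riesz theorem give a number $\lambda$ and measures $\mu,\nu,\omega$ with

$$\lambda r+\int y\,d\mu+\int f\,d\nu+\int g\,d\omega\ge\lambda\hat c\quad\text{on }Z.$$

At the interior point the inequality is strict, so $\lambda\bar r>\lambda\hat c$. Thus $\lambda>0$, and we scale to $\lambda=1$. Any nonnegative continuous functions can be added to $f$ and $g$ without leaving $Z$, so $\nu,\omega\ge0$. Taking $(y,f,g)=(F(x,u),K_s(x),K_c(u))$ and letting $r\downarrow c(x,u)$ proves (3) for continuous $u$.

(c) *Borel controls.* Let $u$ be bounded and Borel. By Lusin's theorem with $\sigma=dt+\sum_j\omega_j$, there are uniformly bounded continuous $u_k$ with $u_k\to u$ $\sigma$-a.e. They need not be feasible, since (3) holds for all continuous controls. Dominated convergence gives

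$$c(x,u_k)\to c(x,u),\qquad \int K_c(u_k)\,d\omega\to\int K_c(u)\,d\omega,$$

$$\|F(x,u_k)-F(x,u)\|\le\int_0^1|B|\,|u_k-u|\,dt\to0.$$

Hence (3) passes to the limit. $\square$

*Proof of Theorem 1.* Let $w$ and $N$ come from the Lebesgue decomposition of $\omega$, and set

$$p(t)=\mu([t,1]),\qquad v(t)=-\nu([t,1])\ \text{ for }t<1,\qquad v(1)=0.$$

These distribution functions have bounded variation and are left continuous on $(0,1)$, and $v$ is nondecreasing. So $(p,w,v)$ is feasible in (D). Also $[v,f]=\int f\,d\nu$ for continuous $f$, atoms at $0$ and $1$ included.

Take any $(x,u)$ admitted in (1). Changing $u$ on a Lebesgue null set alters no term of (1). We may therefore assume that $u$ is bounded and Borel, and that $u=\bar u$ on $N$. Then

$$\int K_c(u)\,d\omega=\langle w,K_c(u)\rangle+\int_NK_c(\bar u)\,d\omega\le\langle w,K_c(u)\rangle.\tag{4}$$

Since $F(x,u)(t)=\int_0^t(\dot x-Ax-Bu)\,ds$, Fubini's theorem gives

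$$\int F(x,u)\,d\mu=\langle p,\dot x-Ax-Bu\rangle.\tag{5}$$

Substituting (4) and (5) in (3) yields

$$c(x,u)+\langle p,\dot x-Ax-Bu\rangle+\langle w,K_c(u)\rangle+[v,K_s(x)]\ge\hat c.$$

Thus $L(p,w,v)\ge\hat c$. $\square$

## 3. Continuous controls and regularity of the multiplier.

Lemmas A.2 and A.3 of [1] serve to show that continuous controls give the value $\hat c$ and that the control multiplier has no singular part. Neither fact was used above. Both now follow from weak duality.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, restricting* (P) *to continuous controls does not change its value, and the measure $\omega$ of Lemma 1 is absolutely continuous.*

*Proof.* The restricted value $c'$ satisfies $\hat c\le c'\le c(\bar x,\bar u)$. The construction in §2 used only that $\hat c$ is a finite lower bound for the cost of feasible pairs with continuous control. Applied with $c'$ in place of $\hat c$, it gives a feasible triple whose dual value is at least $c'$. Proposition 1 then gives $c'\le\hat c$.

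For the second statement, retain the term dropped in (4). This gives

$$\hat c\ \ge\ L(p,w,v)\ \ge\ \hat c-\int_NK_c(\bar u)\,d\omega\ \ge\ \hat c+|a|\sum_j\omega_j(N),$$

so $\omega(N)=0$. $\square$
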